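# How Much Harder Is a Metrical Task System than Tracking Experts?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blum and Burch showed that every algorithm for the uniform Metrical Task System (MTS) problem is an equally good algorithm for tracking the best expert. In the reverse direction they analyzed individual algorithms. We determine how much of the reverse implication holds between the *problems*, when costs are 0 or 1 and the cost vectors come from a known family $F$ on $n$ states. Let $E(F)$ and $M(F)$ be the optimal randomized ratios for tracking and for the uniform MTS problem. Both are measured against an oblivious adversary and a comparator that pays 1 per switch. The results are as follows.

- For every such family, $M(F)=\Theta(E(F^*))$, where $F^*$ is the closure of $F$ under unions.
- Always $M=O(e^{E})$, and an exponential loss is necessary: an explicit family has $E=O(\log\log n)$ and $M=\Omega(\log n)$. The largest possible value of $M/E$ is $\Theta(\log n/\log\log n)$.
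- For classification with $q$ labels, $M=O(E^2+E\log q)$, and a quadratic loss is necessary even for two labels. The largest possible value of $M/E$ is $\Theta\big(\sqrt{\log n}+\min\{\log q,\ \log n/\log\log n\}\big)$.

The upper bounds also have finely competitive versions. We make no claim about running time.

**Keywords:** Metrical task systems, Tracking experts, Switching costs, Proper on-line learning, Lower bounds

## 1. Introduction

An algorithm that tracks experts pays for poor choices. An algorithm for a metrical task system pays for changing its choice as well. When all cost vectors are allowed and the metric is uniform, the second charge makes little difference: both problems have optimal ratio $\Theta(\log n)$ [3, 4]. Often, however, only certain cost vectors can occur, and then $\log n$ may be far too pessimistic. Two examples follow.

**Scenario 1 (correlated outages).** A service runs on one of $n$ machines. Outages have a known list of causes, such as a rack or a software version, and each cause disables a known set of machines. Suppose that this structure lets us avoid most outages when relocation is free. Can we do about as well when a relocation costs as much as an outage?

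**Scenario 2 (redeploying a classifier).** A learner must always have one hypothesis from a given class in service. Suppose that a randomized learner makes few mistakes if it may redraw its hypothesis before every example. Is there a learner that makes few mistakes and also few replacements?

Both questions ask for a converse to Theorem 1 of Blum and Burch [3], which turns an MTS guarantee into a tracking guarantee. Their algorithm Thresh tracks well and has an unbounded competitive ratio. That example separates the two guarantees for one algorithm, and their algorithm Share achieves both. Later work on unrestricted cost vectors has likewise found that movement costs little in expectation when feedback is full [1, 5, 16], although it is costly under bandit feedback [12].

We show that for restricted 0/1 tasks the problems themselves differ, with full feedback. In Scenario 1 the tracking ratio does bound the competitive ratio, independently of $n$, but only exponentially. In Scenario 2, with two labels, the bound improves to a quadratic one. We give examples showing that each of these losses is necessary.

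Restricted task families were studied by Burley and Irani [7] and by Bubeck and Rabani [6]. The latter show that the worst randomized ratio over families of $N$ tasks with costs in $\{0,\infty\}$ on the uniform metric is $\Theta(\min\{N,\log n\})$. Our characterization instead applies to each family separately.

In learning theory, Chase and Freitag [9] and Hanneke, Livni, and Moran [14] bound the mistakes of deterministic proper learners using the Littlestone dimension and the dual Helly number. Such learners need to move only after mistakes. Their bounds, however, are at least linear in the dual Helly number, which can be exponential in the randomized mistake bound. Raman, Subedi, and Tewari [19] use the Helly number to relate deterministic and randomized learnability under set-valued feedback. The stable proper learners of Daskalakis and Golowich [11] and the randomized proper learner of Chase and Mehalel [10] have bounds that grow with the number of trials, so they do not give competitive ratios. We know of no earlier separation of the two problems for 0/1 tasks.

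Section 2 gives definitions, and Section 3 reduces lower bounds to a game in which some expert is perfect. Section 4 supplies matching algorithms and proves the characterization by unions. Section 5 establishes the exponential gap, and Section 6 treats classification.

## 2. Definitions

### 2.1. Tracking experts with a family of tasks

Let $X$ be a set of $n$ *states*, also called experts. We identify a 0/1 cost vector with the set $\ell\subseteq X$ on which it equals 1, and call it a *task*.¹ A task *hits* its members. A sequence of tasks *spares* a state if no task in it hits that state, and it is *clean* if it spares some state.

A *family* $F$ is a nonempty set of tasks. An algorithm for $F$ knows $F$ and receives only tasks from $F$. The sequence is fixed in advance of the algorithm's coin flips. We write $F^*$ for the family of all unions of one or more tasks of $F$.

In the decision-theoretic experts setting (Experts-DTF), the algorithm chooses a distribution $p$ on $X$, sees $\ell$, and loses $p(\ell)$. We regard the algorithm as a deterministic map from histories to distributions.

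Consider a partition of the task sequence into $k$ segments, with one expert assigned to each segment, and let $L$ be the total loss of those experts. An algorithm has an *$(a_1,a_2)$-bound* if there is a constant $b$ such that its expected total cost is at most
$$a_1L+a_2k+b \tag{1}$$
for all sequences and all such partitions. The *tracking ratio* $E(F)$ is the infimum of the $a\ge1$ for which some Experts-DTF algorithm for $F$ has an $(a,a)$-bound.

We will use the guarantee of Hedge with parameter $1/2$ ([13, 18]; Theorem 2 of [3]). Given $N$ algorithms with losses in $[0,1]$, of which the best has total loss $L$, Hedge plays a mixture of them and loses at most
$$(2\ln2)L+2\ln N. \tag{2}$$

### 2.2. The MTS problem with a family of tasks

An MTS algorithm sees $\ell$, may move to another state at cost 1, and then pays 1 if its state is in $\ell$. Its distribution can be changed from $p$ to $p'$ at expected movement cost
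$$d(p,p')=\sum_x\max\{0,p(x)-p'(x)\}.$$
The step then costs $d(p,p')+p'(\ell)$.

We define $(a_1,a_2)$-bounds by (1), with movement included in the algorithm's cost. Such a bound gives an $r$-unfair ratio of $\max\{a_1,a_2/r\}$ in the sense of [3]. Let $M(F)$ be the infimum of the $a\ge1$ for which some MTS algorithm for $F$ has an $(a,a)$-bound. The optimal off-line cost is within 1 of the least value of $L+k$, so $M(F)$ is the usual randomized competitive ratio.²

Write $H_n=1+\frac12+\dots+\frac1n$. The known relations are
$$1\le E(F)\le M(F)\le 2H_n. \tag{3}$$
The middle inequality is the conversion of Blum and Burch; it holds because $p(\ell)\le d(p,p')+p'(\ell)$. The last is due to Borodin, Linial, and Saks [4].

### 2.3. The value with a perfect expert

A *version space* is a nonempty set obtained from $X$ by removing zero or more tasks. The families $F$ and $F^*$ have the same version spaces.

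For a version space $V$, let $K_F(V)$ be the infimum, over Experts-DTF algorithms for $F$, of the worst-case loss on sequences that spare some state of $V$. The algorithm may use states outside $V$. Put $K(F)=K_F(X)$.

Clearly $K_F(V)\le K(F)$. These values are finite, by the following rule.

**Algorithm Survivor.** Given a set $T$ of candidate states, play the uniform distribution on the candidates that have not yet been hit.

When the number of remaining candidates falls from $t$ to $t'$, the loss is $1-t'/t\le\ln(t/t')$. So Survivor loses at most $\ln|T|$ on any sequence that spares a candidate.

## 3. General relations

### 3.1. Covers

Tasks *cover* $V$ if their union contains $V$. A cover is *minimal* if none of its tasks can be dropped. The following lemma is a form of the familiar coupon-collector adversary [4].

**LEMMA 1** *Let $\ell_1,\dots,\ell_t\in F$ cover a version space $V$.*

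*(a) If no $\ell_i$ contains $V$, then $K_F(V)\ge \frac1t+\min_iK_F(V\setminus\ell_i)$.*

*(b) If the cover is minimal, then $K_F(V)\ge H_t-1$.*

**Proof:** For (a), fix $\delta>0$ and an algorithm with finite worst-case loss for $V$. Write $X\setminus V$ as a union of $j$ tasks. As long as the algorithm puts mass more than $\delta$ outside $V$, present one of these tasks that has mass at least $\delta/j$. These tasks spare all of $V$, so this stops after finitely many steps.

Some $\ell_i$ now has mass at least $(1-\delta)/t$. Present it. The algorithm's behavior from this point on is itself an algorithm. Hence some continuation spares a state of $V\setminus\ell_i$ and costs at least $K_F(V\setminus\ell_i)-\delta$. The whole sequence spares that state. Let $\delta\to0$.

For (b), the case $t=1$ is trivial. If $t\ge2$, each $V\setminus\ell_i$ is nonempty and is minimally covered by the other $t-1$ tasks. Apply (a) and induction. ∎

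### 3.2. The price of a segment

An experts algorithm can step away for free while a set of states is being hit piece by piece. An MTS algorithm cannot, so it effectively faces the union of the pieces.

**THEOREM 1** *Let $F$ be any family.*

*(a) Every Experts-DTF $(a_1,a_2)$-bound for $F$ has $a_2\ge K(F)$. Moreover, $K(F)\le E(F)\le K(F)+1$.*

*(b) Every MTS $(a_1,a_2)$-bound for $F$ has $a_2\ge K(F^*)$. In particular, $M(F)\ge K(F^*)$.*

**Proof:** After any history, some clean sequence costs a given experts algorithm at least $K(F)-\delta$. Concatenate $k$ such sequences. The result has a $k$-segment partition with $L=0$, so $k(K(F)-\delta)\le a_2k+b$. Letting $k\to\infty$ and $\delta\to0$ gives $a_2\ge K(F)$.

For the upper bound on $E(F)$, run an algorithm that loses at most $K(F)+\delta$ on clean sequences. Restart it whenever the tasks since the last restart cover $X$. Each phase costs at most $K(F)+\delta+1$. In any partition, a completed phase either contains a segment boundary or hits the expert of its segment. So there are at most $L+k$ completed phases.

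For (b), let $\mathcal A$ be an MTS algorithm for $F$. For every $U\in F^*$, fix a list of tasks of $F$ whose union is $U$. Define an experts algorithm $\mathcal B$ for $F^*$ as follows: expand each past task into its list, run $\mathcal A$ on the result, and output the distribution of $\mathcal A$'s current state.

If $\mathcal A$ begins the list for $U$ at a state of $U$, then during that list it either moves or is hit. Thus the loss of $\mathcal B$ is at most the expected cost of $\mathcal A$. Expansion preserves clean sequences, so the first paragraph, applied to $\mathcal B$, gives $a_2\ge K(F^*)$. ∎

## 4. A weight-sharing algorithm

We now show that both lower bounds in Theorem 1 are attained up to constant factors, even when $a_1$ is any fixed number above 1. The method combines two known ideas. One is to tolerate noise by running weighted copies of a mistake-driven learner [2, 8]. The other is to redistribute a fraction of the lost weight, as in Share [3, 15]. The additional work lies in controlling movement when the copies are randomized.

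### 4.1. Guides

A *guide* for $F$ has a countable set of *modes*, an initial mode $z_0$, and a distribution $p_z$ on $X$ for each mode $z$. When task $\ell$ arrives in mode $z$, put $\lambda_z=p_z(\ell)$. If $\lambda_z=0$, the mode stays the same. Otherwise it changes to a successor $z'$ determined by $z$ and $\ell$. Each such step is designated either a *jump* or a *slide*, and a slide must have $\lambda_z\le1/2$.

The guide has *budget* $(J,u)$ if, on every clean sequence, it makes at most $J$ jumps and the sum of $\lambda_z$ over its slides is at most $u$. It is *gentle* if $d(p_z,p_{z'})\le\lambda_z$ for every slide.

**Algorithm Branch-Share.** The parameters are a guide and a number $\eta\in(0,1/10]$. Keep a probability vector $w$ on the modes, initially concentrated at $z_0$, and play $p=\sum_zw(z)p_z$. On task $\ell$, let $\lambda=p(\ell)$ and
$$\theta_z=\begin{cases}\eta^2\lambda_z&\text{if the step from $z$ is a jump,}\\ \eta/2&\text{if it is a slide,}\\ 0&\text{if }\lambda_z=0.\end{cases}$$
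Simultaneously, each mode $z$ discards a fraction $\eta\lambda_z$ of its weight and passes a fraction $\theta_z$ to its successor. Then $z_0$ receives additional weight $\eta^2\lambda$. Finally, all weights are divided by their sum, which is $W=1-\eta(1-\eta)\lambda$.

Only finitely many modes have positive weight at any time. For a guide with budget $(J,u)$, write
$$\Gamma=(J+1)\ln(1+1/\eta)+2u.$$

### 4.2. Experts-DTF performance

**THEOREM 2** *For every $k$-segment partition of loss $L$, the loss of* Branch-Share *is at most*
$$\frac{1+\eta}{(1-\eta)(1-\eta-\eta^2)}\,L+\frac{\Gamma}{\eta(1-\eta)}\,k.$$

**Proof:** Fix a segment and its expert $x$. Call a mode *good* if the guide can reach it from $z_0$ on a sequence that spares $x$. For good $z$, let $J(z)$ and $u(z)$ be the suprema of the number of jumps and of the total slide loss, over continuations from $z$ that spare $x$. Define
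$$g(z)=(1+1/\eta)^{-J(z)}e^{-2u(z)}$$
for good $z$, and $g(z)=0$ otherwise. Then $0\le g\le1$, and $g(z_0)\ge g_0$, where $g_0=(1+1/\eta)^{-J}e^{-2u}$.

Consider a task $\ell$. Let $c=1-\eta-\eta^2$ if $x\in\ell$, and $c=1$ otherwise. We claim that every mode satisfies
$$(1-\eta\lambda_z-\theta_z)\,g(z)+\theta_z\,g(z')\ge c\,g(z). \tag{4}$$
This is immediate if $g(z)=0$ or $\lambda_z=0$. Three cases remain.

*Case 1.* The task hits $x$. Then $\eta\lambda_z+\theta_z$ is at most $\eta+\eta^2$ for a jump and at most $\eta$ for a slide. The first term of (4) suffices.

*Case 2.* The task spares $x$ and the step is a jump. Then $z'$ is good, $J(z')\le J(z)-1$, and $u(z')\le u(z)$. So $g(z')-g(z)\ge g(z)/\eta$, which gives $\theta_z(g(z')-g(z))\ge\eta\lambda_zg(z)$.

*Case 3.* The task spares $x$ and the step is a slide. Then $z'$ is good, $J(z')\le J(z)$, and $u(z')\le u(z)-\lambda_z$. So $g(z')\ge(1+2\lambda_z)g(z)$, which again gives $\theta_z(g(z')-g(z))\ge\eta\lambda_zg(z)$.

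This proves (4). Let $G=\sum_zw(z)g(z)$, let $G'$ be its value after the update, and put $\delta=\eta g_0$. By (4),
$$W(G'+\delta)\ \ge\ cG+\eta^2\lambda g_0+W\delta\ =\ cG+(\eta\lambda+W)\delta\ \ge\ c\,(G+\delta).$$
Taking logarithms,
$$\eta(1-\eta)\lambda\ \le\ -\ln W\ \le\ \ln\frac{G'+\delta}{G+\delta}+\ln\frac1c.$$

Sum over the segment. Since $0\le G\le1$, the first terms on the right add up to at most $\ln(1+1/\delta)\le\Gamma$. The second term vanishes unless the task hits $x$, in which case it is at most $\eta(1+\eta)/(1-\eta-\eta^2)$. Summing over the segments finishes the proof. ∎

**COROLLARY 1** *For every family $F$ and every $\epsilon\in(0,1]$, there is an Experts-DTF algorithm with*
$$a_1=1+\epsilon,\qquad a_2=O\!\left((K(F)+1)\,\frac{\ln(2/\epsilon)}{\epsilon}\right).$$

**Proof:** Take an algorithm that loses at most $\kappa=K(F)+1$ on clean sequences. Use its histories as modes, and let the successor append the current task. Call a step a jump if $\lambda_z>1/2$ and a slide otherwise. Subsequences of clean sequences are clean, so this guide has budget $(2\kappa,\kappa)$. Apply Theorem 2 with $\eta=\epsilon/10$. ∎

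### 4.3. MTS performance

**THEOREM 3** *If the guide is gentle, then for every $k$-segment partition of loss $L$, the MTS cost of* Branch-Share *is at most*
$$(1+8\eta)L+\frac{3\Gamma}{2\eta}\,k+1.$$

**Proof:** Let $p$ and $p'$ be the distributions before and after an update. Adding weight to $z_0$ and dividing by $W\le1$ can only raise weights. Hence, at every state,
$$p-p'\le\sum_zw(z)\big[\eta\lambda_z\,p_z+\theta_z(p_z-p_{z'})\big].$$
The quantity $\theta_zd(p_z,p_{z'})$ is at most $\eta^2\lambda_z$ for a jump and at most $\eta\lambda_z/2$ for a slide. Therefore $d(p,p')\le\frac32\eta\lambda$, and the step costs
$$d(p,p')+p'(\ell)\le\lambda+2d(p,p')\le(1+3\eta)\lambda.$$

Now apply Theorem 2. The coefficient of $L$ becomes
$$\frac{(1+3\eta)(1+\eta)}{(1-\eta)(1-\eta-\eta^2)}.$$
Its power series has nonnegative coefficients, so it is convex on $[0,1/10]$. It equals 1 at $\eta=0$ and is below $1.8$ at $\eta=1/10$, so it is at most $1+8\eta$. Also $(1+3\eta)/(1-\eta)\le3/2$. Reaching the initial distribution costs at most 1. ∎

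Unions are what we need to build a gentle guide.

**THEOREM 4** *For every family $F$ and every $\epsilon\in(0,1]$, there is an MTS algorithm for $F$ with*
$$a_1=1+\epsilon,\qquad a_2=O\!\left((K(F^*)+1)\,\frac{\ln(2/\epsilon)}{\epsilon}\right).$$
*Consequently $M(F)=\Theta(K(F^*)+1)=\Theta(E(F^*))$, with absolute constants.*³

**Proof:** Take an experts algorithm for $F^*$ that loses at most $\kappa=K(F^*)+1$ on clean sequences. Let $p_\sigma$ be its distribution after history $\sigma$.

The modes of our guide are the pairs $(\sigma,U)$ with $U\in F^*\cup\{\emptyset\}$ and $p_\sigma(U)\le1/2$. Initially both components are empty. In mode $(\sigma,U)$ the guide plays $p_\sigma$ conditioned on $X\setminus U$. On a task $\ell$ of positive loss, it acts as follows.

- If $p_\sigma(U\cup\ell)\le1/2$, it slides to $(\sigma,U\cup\ell)$.
- Otherwise it jumps: it appends $U\cup\ell$ to $\sigma$ as a single task and resets $U$ to $\emptyset$.

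A slide conditions $p_z$ on avoiding $\ell$, so $d(p_z,p_{z'})=\lambda_z$. It also satisfies
$$1-\lambda_z=\frac{1-p_\sigma(U\cup\ell)}{1-p_\sigma(U)}\ge\frac12.$$
So the guide is valid and gentle. Over a run of consecutive slides these ratios telescope to at least $1/2$. The losses in the run therefore sum to at most $\ln2$.

On a clean sequence, $\sigma$ remains clean. Each jump costs the underlying algorithm more than $1/2$, so there are at most $2\kappa$ jumps. The guide thus has budget $(2\kappa,(2\kappa+1)\ln2)$. Apply Theorem 3 with $\eta=\epsilon/10$.

The last statement follows by taking $\epsilon=1$ and using Theorem 1. ∎

In particular, $M(F)=\Theta(E(F))$ whenever $F$ is closed under unions. It remains to find out how much taking unions can increase $K$.

## 5. Arbitrary 0/1 tasks

### 5.1. An exponential upper bound

**THEOREM 5** *Every family satisfies $K(F^*)\le e^{K(F)+1}$. Hence $M(F)=O(e^{E(F)})$.*

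**Proof:** We pass through the deterministic mistake bound, as in [17, 19]. For a version space $V$, define recursively
$$D(V)=\min_{y\in V}\ \max\{1+D(V\setminus\ell):\ \ell\in F,\ y\in\ell,\ V\setminus\ell\ne\emptyset\},$$
where an empty maximum is 0.

First, $K(F^*)\le D(X)$. Start with $V=X$ and play a state $y$ that attains the minimum. When a union hits $y$, choose one of its constituent tasks $\ell\in F$ that hits $y$, and replace $V$ by $V\setminus\ell$. On a clean sequence $V$ stays nonempty, and each unit of loss lowers $D(V)$ by at least 1.

Second, we show by induction on $|V|$ that
$$K_F(V)\ge H_{D(V)+1}-1. \tag{5}$$
Let $D=D(V)$. The case $D=0$ is trivial, so assume $D\ge1$. Every $y\in V$ is hit by a task $\ell$ with $V\setminus\ell\neq\emptyset$ and $D(V\setminus\ell)\ge D-1$. Choose a minimal cover of $V$ by such tasks, and let $t$ be its size.

If $t\ge D+1$, then Lemma 1(b) gives (5). If $t\le D$, then Lemma 1(a) and induction give
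$$K_F(V)\ge\frac1t+H_D-1\ge H_{D+1}-1.$$

Finally, $H_{D+1}\ge\ln(D+1)$, so (5) gives $D(X)\le e^{K(F)+1}$. The bound on $M(F)$ follows from Theorems 1 and 4. ∎

Inequality (5) is an equality for the family of single-state tasks with $V=X$. For that family, however, randomization helps the MTS algorithm as much as it helps the experts algorithm. One might therefore suspect that the exponential loss comes only from passing through a deterministic algorithm. The next example shows that it is inherent.

### 5.2. The tree family

Fix $h\ge2$ and a complete binary tree of depth $h$. Two nodes are *comparable* if they lie on a common root-to-leaf path. Place one state at each leaf. At each internal node $v$, place $h$ states $(v,1),\dots,(v,h)$, called *shelters*. The number of states is $n=2^h+h(2^h-1)$, so $h=\Theta(\log n)$.

The family $T_h$ has one task $\ell_{c,j}$ for each non-root node $c$ and each $j\in\{1,\dots,h\}$. This task hits

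- every state at a node incomparable with $c$, and
- the shelter $(v,j)$, for every proper ancestor $v$ of $c$.

The idea is that a task which eliminates a subtree below $v$ hits only one of the $h$ shelters at $v$. An experts algorithm can wait in those shelters and learn which way to go at cost $1/h$. An MTS algorithm learns the same thing, but it must then pay to go there.

**Algorithm Follow-Path.** The parameter is a set $T$ of candidate states. In the first stage, keep a pointer $v$, initially the root, and play uniformly on the shelters at $v$. On task $\ell_{c,j}$:

- If $c$ is $v$ or an ancestor of $v$, do nothing.
- If $c$ is a proper descendant of $v$, move the pointer to $c$. End the stage if $c$ is a leaf.
- If $c$ is incomparable with $v$, end the stage.

In the second stage, run Survivor on the members of $T$ that have not been hit.

**THEOREM 6** *The tree family satisfies $K(T_h)\le3+2\ln h$ and $K(T_h^*)\ge h/2$. Hence*
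$$E(T_h)\le4+2\ln h,\qquad M(T_h)\ge\frac h2\ge\frac1{15}\,e^{E(T_h)/2}.$$

**Proof:** In the first stage of Follow-Path, the three kinds of task cost $0$, $1/h$, and $1$, respectively. The pointer moves at most $h$ times, and the third kind occurs at most once. So the stage costs at most 2.

Suppose that the stage ends, and consider a state that has not been hit. Its node is comparable with every node $c$ presented so far. If the pointer has reached a leaf, the node is on the path to that leaf. Otherwise two incomparable nodes have been presented, and the node is a common ancestor of them. In both cases all surviving states lie on one root-to-leaf path. So they comprise at most $h^2$ shelters and at most one leaf. Taking $T=X$ gives
$$K(T_h)\le2+\ln(h^2+1)\le3+2\ln h.$$

For the lower bound, let $X_c$ be the set of states at or below node $c$. For non-root $c$, the union $U_c=\bigcup_j\ell_{c,j}$ equals $X\setminus X_c$. Thus every $X_c$ is a version space. If $v$ has children $c$ and $c'$, then $U_c$ and $U_{c'}$ cover $X_v$. Removing them from $X_v$ leaves $X_c$ and $X_{c'}$, respectively. Lemma 1(a), applied to $T_h^*$, gives
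$$K_{T_h^*}(X_v)\ge\tfrac12+\min\{K_{T_h^*}(X_c),\,K_{T_h^*}(X_{c'})\}.$$
By induction on height, $K(T_h^*)\ge h/2$. The remaining claims follow from Theorem 1 and the inequality $2e^2<15$. ∎

The separation persists for finely competitive bounds. For each fixed $\epsilon>0$, Corollary 1 gives an experts algorithm for $T_h$ with loss $(1+\epsilon)L+O(\log\log n)\,k$. By Theorem 1, every MTS algorithm needs $a_2=\Omega(\log n)$, however large $a_1$ is allowed to be.

**COROLLARY 2** *For $n\ge16$, the maximum of $M(F)/E(F)$ over families of 0/1 tasks on at most $n$ states is $\Theta(\log n/\log\log n)$.*

**Proof:** Theorem 6 gives the lower bound. If $E(F)\le\frac12\ln\ln n$, then Theorem 5 gives $M(F)=O(\sqrt{\log n})$. Otherwise (3) gives $M(F)/E(F)=O(\log n/\log\log n)$. ∎

## 6. Classification tasks

In Scenario 2 the states are hypotheses. Fix a set of at most $q$ labels, where $q\ge2$. An *instance* is a map $f$ from $X$ to the labels. Presenting $f$ with label $y$ is the task $\{x:f(x)\ne y\}$. A *$q$-label family* consists of these tasks for all labels $y$ and all instances $f$ in some collection. For two labels, this means that the family is closed under complementation.

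### 6.1. A quadratic upper bound

The splitting step below follows the idea behind Chase and Freitag's bound for equivalence queries [9]. We let Hedge choose among the pieces, so that only the logarithm of their number is charged.

**THEOREM 7** *If $F$ is a $q$-label family and $K=K(F)$, then*
$$K(F^*)\le4K(K+\ln q+2).$$
*Hence $M(F)=O\big(E(F)^2+E(F)\log q\big)$.*

**Proof:** Call $\ell\in F$ *mild* for a version space $V$ if $V\setminus\ell\ne\emptyset$ and
$$K_F(V\setminus\ell)>K_F(V)-\tfrac12.$$
The tasks given by two different labels of one instance cover $V$. By Lemma 1(a), at most one label of each instance gives a mild task.

Suppose that the mild tasks cover $V$. Fix a minimal cover by mild tasks, say instance $f_i$ with label $y_i$ for $i=1,\dots,t$. Lemma 1(b) gives $t\le e^{K+1}$. Then $V$ is the union of the nonempty sets
$$\{x\in V:f_i(x)=y\},\qquad 1\le i\le t,\quad y\ne y_i.$$
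Call these the *pieces* of $V$. There are at most $S=\lfloor qe^{K+1}\rfloor$ of them. Each is obtained by removing a task that is not mild, so each is a version space of value at most $K_F(V)-\frac12$.

We define a deterministic learner for $F^*$ for each string in $\{1,\dots,S\}^{\lfloor2K\rfloor}$. The learner keeps a version space $V$, initially $X$, and follows two rules.

1. While the mild tasks cover $V$, it reads the next symbol of its string and replaces $V$ by the piece with that index.
2. When they do not cover $V$, it plays a state of $V$ that no mild task hits. If a union hits that state, it chooses a constituent task $\ell$ that hits the state and replaces $V$ by $V\setminus\ell$.

If a rule cannot be carried out, or $V$ becomes empty, the learner plays arbitrarily from then on.

Consider a sequence from $F^*$ that spares $x$, and always choose a piece containing $x$. Then $x$ remains in $V$. Every replacement lowers $K_F(V)$ by at least $\frac12$, since the task removed in the second rule is not mild. So there are at most $\lfloor 2K\rfloor$ replacements. These choices are therefore encoded by one of the strings, and the corresponding learner loses at most $2K$.

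By (2), Hedge over all the learners loses at most
$$4K\ln2+4K\ln S\le4K(K+\ln q+2).$$
The bound on $M(F)$ follows from Theorems 1 and 4. ∎

### 6.2. Stacking gadgets

To match Theorem 7, we need a construction in which an MTS algorithm pays a large amount at each of many levels, while an experts algorithm pays a large amount at only one level.

A *$(\mu,\nu)$-gadget* is a $q$-label family $G$ on a state set $Y=A\cup B\cup\{\bot\}$, where the three parts are disjoint and nonempty, with the following properties.

- **(G1)** Some experts algorithm $\mathcal P_A$ uses only $A\cup B$ and loses at most 3 on every sequence that spares a state of $A$.
- **(G2)** Some experts algorithm $\mathcal P_B$ uses only $B$ and loses at most $\nu$ on every sequence that spares a state of $B$.
- **(G3)** Some experts algorithm $\mathcal P_Y$ loses at most 3 on every clean sequence.
- **(G4)** For every experts algorithm for $G^*$ that uses only $A\cup B$, some sequence from $G^*$ costs it at least $\mu$ and spares exactly one state, which lies in $A$.

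The *stack* of $m$ gadgets has as its states those tuples $(y_1,\dots,y_m)\in Y^m$ whose first coordinate outside $A$, if there is one, lies in $B$. For every level $i$ and every instance $f$ of the gadget, the stack has an instance that labels a tuple by $f(y_i)$. So the stack is again a $q$-label family.

**LEMMA 2** *The stack $F$ of $m$ copies of a $(\mu,\nu)$-gadget satisfies*
$$K(F)\le6m+2\nu,\qquad K(F^*)\ge m\mu.$$

**Proof:** For $i=1,\dots,m+1$, define a learner that runs $\mathcal P_A$ at the levels before $i$, $\mathcal P_B$ at level $i$ if $i\le m$, and $\mathcal P_Y$ at the levels after $i$. Each copy sees only the tasks of its own level. The learner plays the product of their distributions, which is supported on states of the stack.

Suppose that a sequence spares a tuple. Let $i$ be the position of its first coordinate outside $A$, with $i=m+1$ if there is none. Then learner $i$ loses at most $3m+\nu$. By (2),
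$$K(F)\le(2\ln2)(3m+\nu)+2\ln(m+1)\le6m+2\nu.$$

For the lower bound, fix an algorithm for $F^*$ and attack the levels in order. Suppose that the tasks so far spare exactly the tuples beginning with some $a_1,\dots,a_{i-1}\in A$. Let $R$ be the union of those tasks, which is empty when $i=1$. To present $U\in G^*$ at level $i$, use the task
$$R\cup\{(y_1,\dots,y_m):y_i\in U\},$$
which belongs to $F^*$.

This induces an algorithm for $G^*$: take the distribution of the $i$th coordinate, and replace $\bot$ by a fixed state of $A$. A tuple with $y_i=\bot$ has an earlier coordinate in $B$, so it lies in $R$ and is hit in any case. Hence the induced algorithm loses no more than the actual one.

The induced algorithm uses only $A\cup B$. By (G4), we can make it lose at least $\mu$ while leaving a single value $a_i\in A$ at level $i$. After $m$ levels the total loss is at least $m\mu$, and $(a_1,\dots,a_m)$ has been spared. ∎

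### 6.3. Two gadgets

Each algorithm below plays an arbitrary permitted state if the sequence turns out to violate its assumption.

**The grid gadget.** The instances are the cells of an $s\times s$ grid, with $s\ge2$, and the labels are 0 and 1. For each row, $A$ has a state that labels exactly that row 1. For each cell, $B$ has a state that labels exactly that cell 1. The state $\bot$ labels everything 0.

**LEMMA 3** *The grid gadget is an $(H_s-1,\,2\ln s)$-gadget with two labels and $s^2+s+1$ states.*

**Proof:** For (G1), choose the first row in which no label 0 has appeared, and play uniformly on its $s$ cell states. A label 0 in that row costs $1/s$ and eliminates the row. A label 0 elsewhere costs nothing. The first label 1 costs at most 1 and identifies the spared row state, which is played thereafter. The total is at most 2.

For (G2), run Survivor on $B$. For (G3), play $\bot$ until the first mistake, then the state of the cell just presented until the second mistake, and then the state of that cell's row.

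For (G4), eliminate rows one at a time. Suppose that $t\ge2$ rows remain. For each of them, form the union of all label-0 tasks in that row and in the rows already eliminated. These $t$ unions cover $A\cup B$, so one has mass at least $1/t$. Present it. When one row remains, the loss is at least $H_s-1$. Now present every instance with the label assigned by that row's state. No other state is spared. ∎

**The tree gadget.** Let $A$ be the leaf states and $B$ the shelters of $T_h$, and add a state $\bot$. The labels are 0 and the names of the states in $A\cup B$. For each task $\ell_{c,j}$ there is an instance that labels each state in $\ell_{c,j}$ by its own name and labels every other state 0. With label 0, this instance gives the task $\ell_{c,j}$. With any other label, it spares at most the named state.

**LEMMA 4** *The tree gadget is an $(h/2,\,3+2\ln h)$-gadget with at most $4^h$ labels and at most $4^h$ states.*

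**Proof:** Both counts are at most $(h+1)2^h\le4^h$.

For (G1) and (G2), run Follow-Path with $T=A$ and $T=B$, respectively, until a nonzero label appears. That step costs at most 1, and the named state is played thereafter. The first stage of Follow-Path uses only shelters. By the proof of Theorem 6, it costs at most 2 and leaves at most one leaf and $h^2$ shelters. This gives the bounds 3 and $3+2\ln h$.

For (G3), play $\bot$ until a nonzero label appears, and then play the named state.

For (G4), descend from the root. At a node with children $c$ and $c'$, the unions $U_c$ and $U_{c'}$ cover $A\cup B$. Present one that has mass at least $1/2$, and go to the corresponding child. On reaching a leaf $a$, the loss is at least $h/2$ and $a$ has been spared. Finally, take an instance for a node incomparable with $a$ and present it with label $a$. This spares only $a$. ∎

**THEOREM 8** *(a) For every $m\ge2$, there is a two-label family on at most $2^{3m^2}$ states with*
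$$E\le9m+1,\qquad M\ge m(m\ln2-1).$$

*(b) For every $m\ge1$ and $h\ge2$, there is a $4^h$-label family on at most $4^{hm}$ states with*
$$E\le6m+4\ln h+7,\qquad M\ge mh/2.$$

**Proof:** For (a), stack $m$ grid gadgets with $s=2^m$. Here $H_s\ge m\ln2$ and $s^2+s+1\le2^{3m}$. For (b), stack $m$ tree gadgets. In both cases apply Lemma 2 and Theorem 1. ∎

Part (a) shows that the term $E^2$ in Theorem 7 is necessary. Part (b), with $m\ge\ln h$, shows that the term $E\log q$ is necessary as well.

**COROLLARY 3** *For $n\ge16$ and $q\ge2$, the maximum of $M(F)/E(F)$ over $q$-label families on at most $n$ states is*
$$\Theta\!\left(\sqrt{\log n}+\min\left\{\log q,\ \frac{\log n}{\log\log n}\right\}\right).$$

**Proof:** If $E(F)\ge\sqrt{\ln n}$, then (3) bounds the quotient by $O(\sqrt{\log n})$. Otherwise Theorem 7 bounds it by $O(\sqrt{\log n}+\log q)$. Together with Corollary 2, this proves the upper bound.

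The quotient is always at least 1, so for the lower bound we may assume that $n$ is large. Theorem 8(a), with $m=\lfloor\sqrt{(\log_2n)/3}\rfloor$, gives $\Omega(\sqrt{\log n})$. For the second term, put
$$m=\lceil\ln\ln n\rceil,\qquad h=\left\lfloor\min\{\log_4q,\ (\log_4n)/m\}\right\rfloor.$$
If $h<2$, the second term is bounded by a constant. Otherwise Theorem 8(b) gives an admissible family with $E=O(m)$ and $M\ge mh/2$, so the quotient is $\Omega(h)$. ∎

## 7. Summary

For 0/1 tasks on the uniform metric, charging for movement has the same effect on the optimal ratio, up to constant factors, as allowing the adversary to present unions of tasks. The size of this effect depends on the structure of the family, as Table 1 shows. By Theorem 4, each bound in the middle column also gives an MTS algorithm with $a_1=1+\epsilon$ and with $a_2$ larger than that bound by a factor $O(\epsilon^{-1}\ln(2/\epsilon))$.

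*Table 1.* The converse of the Blum–Burch conversion

| task family | upper bound on $M$ | largest $M/E$ on at most $n$ states |
|---|---|---|
| closed under unions | $O(E)$ (Th 4) | $\Theta(1)$ |
| two labels | $O(E^2)$ (Th 7) | $\Theta(\sqrt{\log n})$ (Cor 3) |
| $q$ labels | $O(E^2+E\log q)$ (Th 7) | $\Theta\big(\sqrt{\log n}+\min\{\log q,\frac{\log n}{\log\log n}\}\big)$ (Cor 3) |
| arbitrary 0/1 | $O(e^E)$ (Th 5) | $\Theta\big(\frac{\log n}{\log\log n}\big)$ (Cor 2) |

Two questions remain open. Theorems 5 and 6 place the worst-case growth of $M$ between $e^{E/2}$ and $e^{E}$, and we do not know the correct constant in the exponent. Also, our lower bounds on $a_2$ do not increase as $\epsilon$ decreases. They therefore leave open whether an unbounded separation survives when the limit $\epsilon\to0$ is taken first, for each fixed family.

## Notes

1. Some restriction on the cost values is needed for a converse independent of $n$. Suppose that each task charges $1/n$ to a single state. Scaling the guarantee of Share [3] gives a constant tracking ratio. An MTS adversary can repeat each task $n$ times, so the argument of Theorem 1(b) forces a ratio of at least $H_n-1$.
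2. The scenarios charge for movement and offer no lookahead, so a step costs $p(\ell)+d(p,p')$. Since $|p(\ell)-p'(\ell)|\le d(p,p')$, this is within a factor 2 of the MTS cost in both directions.
3. When all tasks are allowed, $K(F^*)=\Theta(\log n)$. In that special case Share has the better coefficient $a_2=O(\epsilon^{-1}\ln(n/\epsilon))$.
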